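\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\sign}{sign}

\title{On the Exact Complexity of Muon in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedMuon runs Muon on each worker and periodically averages the models and the momenta. It is known to converge with linear speedup, even under heavy-tailed noise. We determine its worst-case complexity for nonconvex problems under the best choice of learning rate and momentum. Our upper and lower bounds match simultaneously in the accuracy, smoothness, noise level, heterogeneity, number of workers, communication period, and smaller matrix dimension $n$, for every tail index. With bounded variance, FedMuon needs $\Theta(n^2L\Delta\sigma^2/(K\epsilon^4))$ iterations and $\Theta(nL\Delta(\delta/\epsilon+K)/\epsilon^2)$ rounds for linear speedup. The round complexity improves the known bound by a factor of $\sqrt n$ in its heterogeneity term. For one worker, the result gives the exact complexity of Muon itself, which is $n^2$ times that of SGD. We also show that the speedup is lost if the momenta are not averaged.
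\end{abstract}

\section{Introduction}
Muon \cite{jordan} moves a weight matrix along the polar factor of its momentum. If $M=USV^T\in\R^{m\times n}$ is a compact singular value decomposition, this direction is
\begin{equation}
\polar(M)=UV^T,\qquad \polar(0)=0 .
\end{equation}
Zhang and Gao \cite{zg} proposed FedMuon, in which $K$ workers take local Muon steps and average both variables and momenta every $\tau$ iterations. They proved linear speedup when the noise has only a finite $p$-th moment, $p\in(1,2]$, without clipping.

Their bounds contain two costs that normalized minibatch SGD does not pay. The first is a polynomial factor in $n$. The second is a consensus error in the momentum, which restricts $\tau$. An upper bound cannot tell whether these costs come from the algorithm or from its analysis. We therefore ask: \textbf{with the best learning rate and momentum, how many iterations and communication rounds does FedMuon actually need?}

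We answer this question under the assumptions and the stationarity criterion of \cite{zg}. With $q=p/(p-1)$, the number of iterations is
\begin{equation}\label{eq:main}
T^\star=\Theta\left(\frac{nL\Delta}{\epsilon^2}\left[\frac1K\Big(\frac{\sqrt n\sigma}{\epsilon}\Big)^{q}+\frac{\sqrt n\sigma}{\epsilon}\,\tau^{1/p}+\frac{\delta}{\epsilon}\,\tau+\tau\right]\right).
\end{equation}
The result and its proof have the following consequences.
\begin{itemize}
\item The dimension factor belongs to the algorithm. In the worst case Muon needs $\Theta(n^{1+q/2})$ times as many samples as an optimal method, whatever its learning rate, momentum and batch size (Remark~\ref{rem:dim}).
\item Linear speedup takes $\Theta(nL\Delta\epsilon^{-2}(\delta/\epsilon+K^{p-1}))$ rounds. In particular, the exponent $\epsilon^{-3}$ is exact for every tail index (Corollary~\ref{cor:rounds}).
\item The parameter-free heavy-tailed rate in \cite{zg} is the best possible among tunings that are optimal for bounded variance (Corollary~\ref{cor:free}).
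\item Without momentum averaging, there is a lower bound of the single-machine order $\epsilon^{-q-2}$ that does not decrease with $K$, even for identical data (Corollary~\ref{cor:nosync}).
\end{itemize}
We also obtain the exact complexity for spectral-norm smoothness and nuclear-norm stationarity. Table~\ref{tab} compares the bounds.

\section{Related Work}
\subsection{Federated Optimization}
Local SGD with momentum has linear speedup with $O(\epsilon^{-3})$ rounds under bounded heterogeneity \cite{yu}. For convex problems, sharp bounds for Local SGD were obtained in \cite{glasgow,patel}, and the minimax rate for homogeneous data in \cite{woodworth}. Our goal is the analogue of \cite{glasgow} for local Muon on nonconvex problems.

MuLoCo \cite{muloco} uses Muon as a local optimizer without averaging its momentum. Takezawa et al.\ \cite{takezawa} showed that a scheme of this kind can stall on heterogeneous data, and repaired it with control variates. Zhang et al.\ \cite{suda} gave an example in which orthogonalizing before averaging removes the speedup. These examples do not cover FedMuon, which averages the momentum and does converge.

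\begin{table}[t]
\centering\small
\caption{Complexity in the linear speedup regime, in units of $L\Delta/\epsilon^2$. Here $S=(\sigma/\epsilon)^q/K$.}\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Algorithm}&\textbf{Samples per worker}&\textbf{Rounds}\\
\midrule
Normalized minibatch SGD \cite{hfh}&$O(S)$&$O(1)$\\
FedMuon, \cite[Theorem 5.5]{zg} retuned&$O(n^{1+q/2}S)$&$O(n^{3/2}(\delta+\sigma)/\epsilon)$\\
\midrule
Minibatch Muon, Theorem~\ref{thm:main}&$\Theta(n^{1+q/2}S)$&$\Theta(n)$\\
FedMuon, Corollary~\ref{cor:rounds}&$\Theta(n^{1+q/2}S)$&$\Theta(n(\delta/\epsilon+K^{p-1}))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Muon}
Upper bounds for Muon \cite{li,shen,zg} adapt the analysis of normalized momentum in \cite{cm}. Under Frobenius-norm assumptions they grow with $n$, although the minimax sample complexity $\Theta(L\Delta\sigma^q/\epsilon^{q+2})$ does not \cite{arjevani,liu}.

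The closest lower bounds are for one machine. H\"ubler, Pethick and Sra \cite{hps} and Zhang and Lin \cite{zl} proved dimension-dependent lower bounds for nuclear-norm stationarity that hold for general first-order methods. Tao et al.\ \cite{tao} proved a lower bound for Muon under operator-norm smoothness. A bound that holds for all first-order methods cannot give \eqref{eq:main}, because other methods are faster on our problem class. To our knowledge, matching bounds in this class were known neither for Muon nor for FedMuon.

We use three ideas from earlier work. Skewed noise is known to reverse sign updates \cite{ef}. Hard functions can be obtained by interpolating data along a trajectory \cite{ds}. The dual norm of the momentum acts as a kinetic energy in the Lyapunov analysis of Lion \cite{lion}. The new ingredients are a windowed form of this energy argument, which tolerates noise and local steps, and a lower bound that repeatedly converts the energy into an increase of the loss.

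\section{Problem Setup}
\subsection{Problem Definition}
The workers minimize
\begin{equation}
f(X)=\frac1K\sum_{k=1}^K f^{(k)}(X),\qquad X\in\R^{m\times n},\quad m\ge n,
\end{equation}
from a point $X_0$ with $f(X_0)-\inf f\le\Delta$. We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms. A bar denotes an average over workers. Constants $c,C>0$, and those in $\Theta(\cdot)$, depend only on $p$ unless stated otherwise. We abbreviate
\[
q=\frac{p}{p-1},\qquad a=\frac{\sqrt n\,\sigma}{\epsilon},\qquad N=\frac{L\Delta}{\epsilon^2}.
\]

\subsection{Assumption}
We keep the assumptions of \cite{zg}, with $L,\sigma,\delta>0$ and $p\in(1,2]$.
\begin{assumption}\label{as:smooth}
$\|\nabla f^{(k)}(X)-\nabla f^{(k)}(Y)\|_F\le L\|X-Y\|_F$ for all $k,X,Y$.
\end{assumption}
\begin{assumption}
Samples are independent across workers and iterations. Stochastic gradients are unbiased, and $\E\|\nabla f^{(k)}(X;\xi)-\nabla f^{(k)}(X)\|_F^p\le\sigma^p$.
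\end{assumption}
\begin{assumption}
$\frac1K\sum_k\|\nabla f^{(k)}(X)-\nabla f(X)\|_F^2\le\delta^2$ for all $X$.
\end{assumption}
Let $\mathcal P$ be the class of these problems, with $n$ fixed and $m$ arbitrary. Assumption~\ref{as:smooth} implies
\begin{equation}\label{eq:spec}
\|\nabla f^{(k)}(X)-\nabla f^{(k)}(Y)\|_*\le nL\|X-Y\|_2 .
\end{equation}

\section{Algorithm}
Algorithm~\ref{alg} is FedMuon as defined in \cite{zg}, with a separate name $Y_t^{(k)}$ for the query point. For $K=1$ it is Muon. For $\tau=1$ it is Muon with batch size $K$, apart from the first step.

\begin{algorithm}[h]
\caption{FedMuon \cite{zg}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta>0$, $\beta\in(0,1)$, period $\tau$.
\STATE $X_0^{(k)}=Y_0^{(k)}=X_0$, \ $M_0^{(k)}=G_0^{(k)}=\nabla f^{(k)}(X_0;\xi_0^{(k)})$
\FOR{$t=1,\dots,T$, on every worker $k$}
\STATE $X_t^{(k)}=Y_t^{(k)}=X_{t-1}^{(k)}-\eta\polar(M_{t-1}^{(k)})$
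\STATE $G_t^{(k)}=\nabla f^{(k)}(Y_t^{(k)};\xi_t^{(k)})$, \ $M_t^{(k)}=(1-\beta)M_{t-1}^{(k)}+\beta G_t^{(k)}$
\STATE if $\tau$ divides $t$, replace $(X_t^{(k)},M_t^{(k)})$ by $(\bar X_t,\bar M_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For given $K$ and $\tau$, call $(\eta,\beta,T)$ \emph{$\epsilon$-accurate} if
\begin{equation}\label{eq:crit}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar X_t)\|_F\le\epsilon\qquad\text{for every problem in }\mathcal P .
\end{equation}
Let $T^\star$ be the least $T$ in an $\epsilon$-accurate triple. Thus $\eta$ and $\beta$ may depend on every parameter of the class.

\section{Theoretical Results}
\subsection{Exact Convergence Rate}
\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\epsilon\le c\min\{\sqrt{L\Delta},L\Delta/\sigma\}$.
\begin{enumerate}
\item[(i)] If $K\ge4$ and $\tau\ge4$, then
\[
T^\star=\Theta\Big(nN\Big[\frac{a^q}K+a\tau^{1/p}+\frac{\delta\tau}\epsilon+\tau\Big]\Big).
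\]
\item[(ii)] If $\tau=1$ and $K\ge1$, then $T^\star=\Theta(nN[a^q/K+1])$.
\end{enumerate}
If Assumption~\ref{as:smooth} is replaced by \eqref{eq:spec} and the norm in \eqref{eq:crit} by the nuclear norm, the same formulas hold with $\sqrt n\delta$ in place of $\delta$.
\end{theorem}

The upper bound comes from the following guarantee.

\begin{theorem}\label{thm:upper}
Let $H$ be a multiple of $\tau$ with $H\le1/\beta\le T/3$, and put
\[
\mathcal E=nL\eta H+\sqrt n\Big[\frac{\sigma}{(KH)^{1/q}}+\frac{\sigma(\tau-1)^{1/p}}{H}+\beta(\tau-1)\delta\Big].
\]
On every problem in $\mathcal P$,
\begin{equation}\label{eq:upper}
\frac1T\sum_{t<T}\E\|\nabla f(\bar X_t)\|_F\le C\Big[\frac{\Delta}{\eta T}+\mathcal E+\frac{\sqrt nL\eta}{\beta}+\frac{\sqrt n(\sigma+\sqrt{L\Delta})}{\beta T}\Big].
\end{equation}
Under \eqref{eq:spec} instead of Assumption~\ref{as:smooth}, the bound holds for the nuclear norm with $nL\eta/\beta$ in place of $\sqrt nL\eta/\beta$.
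\end{theorem}

The lag term in \cite{zg} is $nL\eta/\beta$. Bound \eqref{eq:upper} permits a momentum memory $1/\beta$ that is $\sqrt n$ times longer, and this is what saves communication.

\begin{remark}[\textbf{Cost of Orthogonalization}]\label{rem:dim}
For $\sigma\ge\epsilon$, part (ii) shows that the best sample complexity of Muon over all batch sizes is $\Theta(n^{1+q/2}L\Delta\sigma^q/\epsilon^{q+2})$. The ratio to the minimax rate is $n^2$ for bounded variance, and it grows as the tails become heavier.
\end{remark}

\subsection{Communication Complexity and Linear Speedup}
\begin{corollary}\label{cor:rounds}
In Theorem~\ref{thm:main}(i), suppose $\tau_{\max}=\frac{a^q}{K}\min\{K^{1-p},\epsilon/\delta\}\ge4$. Linear speedup, meaning $T^\star=O(nNa^q/K)$, holds if and only if $\tau=O(\tau_{\max})$. The fewest rounds with which it is attained is
\[
\Theta\Big(\frac{nL\Delta}{\epsilon^2}\Big[\frac\delta\epsilon+K^{p-1}\Big]\Big).
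\]
\end{corollary}
Using each round to form one minibatch takes $\Theta(nN)$ rounds by part (ii). Local Muon steps therefore cost a factor $\delta/\epsilon+K^{p-1}$ in worst-case communication.

\begin{corollary}\label{cor:free}
Let $n\ge3$, and let $\eta,\beta,\tau$ be functions of $(K,T)$ that do not depend on $p$. If the worst-case error is $O((KT)^{-1/4})$ for $p=2$, then it is $\Omega((KT)^{-\frac{p-1}{2p}})$ for each $p<2$. Here constants may depend on the parameters of the class other than $K$.
\end{corollary}
This matches \cite[Corollary 5.6]{zg}. A related algorithm-specific bound for normalized minibatch SGD appears in \cite{hfh}.

\begin{corollary}\label{cor:nosync}
Let $n\ge3$ and $\epsilon\le c\sqrt{L\Delta}$, and suppose that Step 5 averages only the variables. For every $K$ and $\tau$, accuracy $\epsilon$ requires $T\ge c\sqrt nNa^q$, even if all workers have the same objective and sampling distribution.
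\end{corollary}

\section{Sketch of the Proof}
Complete proofs are in the appendices.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
The usual argument needs the momentum to approximate the current gradient in nuclear norm. We apply this requirement only to the increment of the momentum over the last $H$ steps. Write $g_t=\nabla f(\bar X_t)$, $O_t^{(k)}=\polar(M_t^{(k)})$, and $\mu_t=\frac1K\sum_k\E\|M_t^{(k)}\|_*$.

\begin{lemma}[\textbf{Window Inequality}]\label{lem:window}
In the setting of Theorem~\ref{thm:upper}, let $\theta=1-(1-\beta)^H$. For $t\ge2H$,
\[
\E\langle g_t,\bar O_t\rangle\ge\frac{\mu_t-(1-\theta)\mu_{t-H}}{\theta}-C\mathcal E .
\]
\end{lemma}
Times $t$ and $t-H$ occupy the same position in their rounds, so most of the heterogeneity cancels. Summing the inequality shows that the momentum is small on average. Only then do we compare it with the gradient, and this comparison can be made in Frobenius norm.

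\subsection{Proof Sketch of Theorem~\ref{thm:main}}
In the next four lemmas, $n\ge3$, $\epsilon\le c\sqrt{L\Delta}$, and $(\eta,\beta,T)$ is $\epsilon$-accurate.

\begin{lemma}[\textbf{Noiseless Obstructions}]\label{lem:det}
For all $K$ and $\tau$,
\[
\eta T\ge\frac{\Delta}{4\epsilon},\qquad \eta<\frac{20\epsilon}{nL},\qquad \beta T\ge c\sqrt nN .
\]
If the triple is $\epsilon$-accurate in nuclear norm, then $\beta T\ge cnN$.
\end{lemma}

\begin{lemma}[\textbf{Persistent Bias}]\label{lem:bias}
For all $K$ and $\tau$, $\beta a^q\le CK$. If $K,\tau\ge4$, then also $\min\{1,\beta\tau\}\sqrt n\delta\le C\epsilon$.
\end{lemma}

\begin{lemma}[\textbf{Averaging Error}]\label{lem:avg}
If $K\ge2$, then $nL\eta\tau\le C\epsilon$.
\end{lemma}

\begin{lemma}[\textbf{Noise-Driven Ascent}]\label{lem:ratchet}
Let $A=a^q/K$ if $\tau=1$, and $A=\max\{a^q/K,a\tau^{1/p}\}$ if $K,\tau\ge4$. Then $nL\eta A\le C\epsilon$.
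\end{lemma}

Lemma~\ref{lem:ratchet} is the main step. A long memory defeats any fixed bias of the kind used in Lemma~\ref{lem:bias}. However, starting from zero momentum, skewed noise can make many singular directions climb a slope for about $A$ steps, whatever $\beta$ is. We let them climb and then reset their momentum.

The momentum is random, so the reset has to depend on the history. Orthogonalization makes this possible, because infinitesimal gradients move other columns at full speed. These columns record the momentum in the iterate and lead each outcome into its own corridor. There an uphill slope cancels the momentum exactly. Repeating the cycle raises the loss fast enough to offset one direction that descends a slope of size $2\epsilon$ indefinitely.

\section{Conclusion}
We determined the worst-case iteration and communication complexity of FedMuon, and of Muon as a special case. The lower bounds concern the algorithm analyzed in \cite{zg}: constant hyperparameters, exact polar factors, and the averaged criterion \eqref{eq:crit}. Several instances use very small singular values, and Lemma~\ref{lem:ratchet} uses a number of rows that may be exponential in $T$. We do not settle the complexity under general schedules, a fixed number of Newton--Schulz steps, or a fixed aspect ratio.

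\appendix
\section{Convergence Analysis}
We use \cite[Lemma 4.3]{liu} followed by Jensen's inequality: martingale differences $V_i$ satisfy
\begin{equation}\label{eq:mart}
\E\Big\|\sum_iV_i\Big\|_F\le2\sqrt2\Big(\sum_i\E\|V_i\|_F^p\Big)^{1/p}.
\end{equation}
We also use $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$, the identity $\bar X_{t+1}=\bar X_t-\eta\bar O_t$, and
\begin{equation}\label{eq:drift}
\|Y_s^{(k)}-\bar X_t\|_2\le\eta(|t-s|+2\tau).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Since $\beta H\le1$, we have $\theta\ge\beta H/2$. For $t\ge\tau$ and $j=t\bmod\tau$,
\begin{equation}\label{eq:dev}
D_t^{(k)}:=M_t^{(k)}-\bar M_t=\beta\sum_{i<j}(1-\beta)^i(G^{(k)}_{t-i}-\bar G_{t-i}).
\end{equation}
For $t\ge2H$, put $R^{(k)}=M_t^{(k)}-(1-\theta)M^{(k)}_{t-H}-\theta g_t$. Then
\[
R^{(k)}=\beta\sum_{i<H}(1-\beta)^i(\bar G_{t-i}-g_t)+D_t^{(k)}-(1-\theta)D_{t-H}^{(k)}.
\]
Split each stochastic gradient in this expression into three parts:
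\[
G_s^{(k)}=\nabla f^{(k)}(\bar X_t)+\big[\nabla f^{(k)}(Y_s^{(k)})-\nabla f^{(k)}(\bar X_t)\big]+\big[G_s^{(k)}-\nabla f^{(k)}(Y_s^{(k)})\big].
\]
The first parts cancel in the sum and contribute equally to $D_t^{(k)}$ and $D_{t-H}^{(k)}$. They leave $\theta(1-(1-\beta)^j)(\nabla f^{(k)}(\bar X_t)-g_t)$, whose average Frobenius norm is at most $\theta\beta(\tau-1)\delta$.

By \eqref{eq:spec} and \eqref{eq:drift}, the second parts contribute at most $C\theta nL\eta H$ in nuclear norm. By \eqref{eq:mart}, the third parts contribute at most $C\beta\sigma[(KH)^{1/p}/K+(\tau-1)^{1/p}]$ in expected Frobenius norm. Hence $\frac1K\sum_k\E\|R^{(k)}\|_*\le C\theta\mathcal E$.

Finally, $\langle M_t^{(k)},O_t^{(k)}\rangle=\|M_t^{(k)}\|_*$ and $\|O_t^{(k)}\|_2\le1$ give
\[
\theta\langle g_t,O_t^{(k)}\rangle\ge\|M_t^{(k)}\|_*-(1-\theta)\|M^{(k)}_{t-H}\|_*-\|R^{(k)}\|_* .
\]
Average over $k$ and take expectations.
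\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:spec}, $\|g_0\|_*\le\sqrt{2nL\Delta}$ and $f(\bar X_{2H})-\inf f\le2\Delta+4nL\eta^2H^2$. Summing $f(\bar X_{t+1})\le f(\bar X_t)-\eta\langle g_t,\bar O_t\rangle+nL\eta^2/2$ yields
\[
\frac1T\sum_{t=2H}^{T-1}\E\langle g_t,\bar O_t\rangle\le\frac{2\Delta}{\eta T}+CnL\eta H .
\]
Let $Q=\mathcal E+\sqrt n(\sigma+\sqrt{L\Delta})$. For $t<2H$, both $\|g_t\|_*$ and $\E\|\bar G_t\|_*$ are at most $CQ$. With \eqref{eq:dev}, this gives $\mu_t\le CQ$ for $H\le t<2H$. Sum Lemma~\ref{lem:window} over $2H\le t<T$ and use $H/\theta\le2/\beta$:
\begin{equation}\label{eq:mom}
\frac1T\sum_{t=2H}^{T-1}\mu_t\le C\Big[\frac\Delta{\eta T}+\mathcal E+\frac Q{\beta T}\Big].
\end{equation}

The matrix $\bar M_t$ is a convex combination of the $\bar G_s$ whose mean age $t-s$ is at most $1/\beta$. Thus \eqref{eq:mart}, \eqref{eq:drift} and Assumption~\ref{as:smooth} give
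\begin{equation}\label{eq:track}
\E\|\bar M_t-g_t\|_F\le(1-\beta)^t\sigma+C\sigma(\beta/K)^{1/q}+3\sqrt nL\eta/\beta .
\end{equation}
Combine \eqref{eq:mom} and \eqref{eq:track}, using $\E\|\bar M_t\|_*\le\mu_t$ and $\beta\le1/H$. The first $2H$ iterations add at most $CQ/(\beta T)$. This proves \eqref{eq:upper}.

Only \eqref{eq:track} used Assumption~\ref{as:smooth} rather than \eqref{eq:spec}. Under \eqref{eq:spec}, it holds in nuclear norm with its right side multiplied by $\sqrt n$. This proves the second claim.
\end{proof}

\section{Lower Bound Analysis}
\subsection{Preliminaries}
All instances start at $X_0=0$, where $f=0$. The symbol $\kappa$ denotes a sufficiently small positive number, chosen last.

Let $\Phi$ satisfy $\Phi(s)=s$ for $s\ge-\Delta/2$, with $\Phi'=0$ below $-3\Delta/2$ and $\Phi'$ linear in between. Then $\Phi\ge-\Delta$ and $\Phi'\in[0,1]$. If $F$ is $L/2$-smooth and $C\epsilon$-Lipschitz, then $\Phi\circ F$ is $L$-smooth, since $\epsilon\le c\sqrt{L\Delta}$.

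The next lemma is a form of the extension results in \cite{alm,ds}.
\begin{lemma}\label{lem:interp}
Let $S$ be a finite set of matrices, with data $F_X\ge-\Delta/2$ and $\|g_X\|_F^2\le L\Delta$. Suppose that for all $X,Y\in S$,
\begin{equation}\label{eq:whit}
|F_Y-F_X-\langle g_X,Y-X\rangle|\le\tfrac L8\|X-Y\|_F^2,\quad \|g_X-g_Y\|_F\le\tfrac L8\|X-Y\|_F .
\end{equation}
Then some $L$-smooth $f\ge-\Delta$ has values $F_X$ and gradients $g_X$ on $S$.
\end{lemma}
\begin{proof}
Put $P_X^\pm(Z)=F_X+\langle g_X,Z-X\rangle\pm\frac L2\|Z-X\|_F^2$. With $r=\|Z-X\|_F+\|Z-Y\|_F$, \eqref{eq:whit} gives
\[
P_Y^+(Z)-P_X^-(Z)\ge-\tfrac L8r^2-\tfrac L8r^2+\tfrac L4r^2=0 .
\]
Let $\omega=\frac L2\|\cdot\|_F^2$, let $\psi$ be the convex envelope of $\min_Y(P_Y^++\omega)$, and let $f=\psi-\omega$. Both $P_X^-+\omega$ and $\omega-\Delta$ are convex minorants of this minimum. Hence $\max\{P_X^-,-\Delta\}\le f\le P_X^+$, which gives the interpolation and the lower bound. The conjugate $\psi^*=\max_Y(P_Y^++\omega)^*$ is $1/(2L)$-strongly convex. So $\psi$ is convex and $2L$-smooth, and $f$ is $L$-smooth.
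\end{proof}
If \eqref{eq:whit} holds with $L/10$, it survives sufficiently small changes of the gradients, because $S$ is finite. We will therefore check it with $L/10$ and $\kappa=0$.

Let $n_0=\lfloor(n-1)/2\rfloor\ge n/4$. For $y,x\in\R$ and a column $w\in\R^d$, let $[y,x,w]$ be the block-diagonal matrix with one block $y$, $n_0$ blocks $x$, and $n_0$ blocks $w$, padded with zeros. Its columns are orthogonal, so with $0/0=0$,
\[
\|[y,x,w]\|_F^2=y^2+n_0(x^2+\|w\|^2),\quad \polar[y,x,w]=[\sign y,\sign x,w/\|w\|].
\]
On a general matrix, $y,x,w$ denote the averages of the corresponding blocks.

\subsection{Proof of Lemma~\ref{lem:det}}
These instances are noiseless and identical across workers.

\emph{First inequality.} For $f=\Phi(2\epsilon X_{11})$, the gradient norm is $2\epsilon$ while $\eta t\le\Delta/(4\epsilon)$. Hence $\eta T\ge\Delta/(4\epsilon)$.

For the other claims take $m=n$ and $S=\{X_t=\eta tI:0\le t\le T\}$. Then $\|X_t-X_s\|_F=\sqrt n\eta|t-s|$. The algorithm follows this path whenever its momentum is negative definite. Let $E_{11}$ be the first diagonal matrix unit.

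\emph{Second inequality.} If $\eta\ge20\epsilon/(nL)$, prescribe the value $0$ and the gradient $-2\epsilon E_{11}-\kappa I$ throughout $S$. Lemma~\ref{lem:interp} applies, contradicting accuracy.

\emph{Third inequality.} Let $(\nu,B)=(\sqrt n,E_{11})$ for the Frobenius criterion, and $(\nu,B)=(n,I/n)$ for the nuclear criterion. In each case $B$ has unit norm. Put
\[
\omega=\frac{\nu L\eta}{100\epsilon}\le\frac15,\qquad \lambda=\frac{32\beta\epsilon}{\omega},\qquad u(t)=\lambda+8\epsilon\cos\omega t .
\]
The first inequality gives $\omega T\ge\nu N/400\ge6$. If $\lambda>\epsilon$, then $\beta T>\omega T/32\ge c\nu N$, as required.

Otherwise, prescribe at $X_t$ the gradient $-u(t)B-\kappa I$ and the value $-\eta\int_0^tu$. The bound $|u'|\le0.08\,\nu L\eta$ verifies \eqref{eq:whit}. All values are at least $-100(32\beta T+8)\epsilon^2/(\nu L)$. This is at least $-\Delta/2$ if $\beta T<c\nu N$, so Lemma~\ref{lem:interp} then applies.

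A sum of $\cos\omega s$ over consecutive integers is at most $4/\omega$ in absolute value. By Abel summation,
\[
(1-\beta)^tu(0)+\beta\sum_{s=1}^t(1-\beta)^{t-s}u(s)\ge\lambda-32\beta\epsilon/\omega=0 .
\]
The momentum is therefore negative definite, and the algorithm follows $S$. But
\[
\frac1T\sum_{t<T}|u(t)|\ge\frac{8\epsilon}T\sum_{t<T}\cos^2\omega t-\epsilon\ge8\epsilon\Big(\frac12-\frac1{\omega T}\Big)-\epsilon\ge\frac{5\epsilon}3,
\]
which contradicts accuracy.\qed

\subsection{Proof of Lemma~\ref{lem:bias}}
Take $m=n$, $J=I-E_{11}$, $b_0=16\epsilon/(n-1)$, $B=2\epsilon E_{11}+b_0J$, and $f=\Phi(\langle B,X\rangle)$. Worker $k$ observes $\nabla f+\zeta_t^{(k)}J$, for scalars specified below. Let $Z_t^{(k)}$ be the result of applying the momentum recursion, including averaging, to these scalars.

All matrices stay diagonal. The last $n-1$ diagonal entries of $M_t^{(k)}$ are equal and at most $b_0+Z_t^{(k)}$. Let $K\phi_t$ count the pairs $(s,k)$ with $s<t$ and $Z_s^{(k)}\ge-b_0$. Every other step increases these entries of the iterate, so
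\[
\langle B,\bar X_t\rangle\ge\eta\epsilon\,[16(t-2\phi_t)-2t].
\]
Consequently $\|\nabla f(\bar X_t)\|_F\ge2\epsilon$ whenever $\phi_t\le7t/16$.

\emph{Noise.} For $\xi\sim\mathrm{Bernoulli}(\rho)$, let
\begin{equation}\label{eq:noise}
\zeta=z(\xi/\rho-1),\qquad z=\frac{\sigma\rho^{1/q}}{4\sqrt n}.
\end{equation}
Then $\E\zeta=0$ and $\sqrt n(\E|\zeta|^p)^{1/p}\le\sigma/2$. Take $\rho=\beta/(80K)$ and $W=\lceil4/\beta\rceil$.

We have $Z_t^{(k)}=z(\Pi/\rho-1)$, where $\Pi$ is a convex combination of the coins. With probability at least $1-KW\rho\ge15/16$, all coins of the last $W$ iterations are zero. Older coins contribute at most $e^{-4}\rho$ to $\E\Pi$. By Markov's inequality, $Z_t^{(k)}\le-z/2$ with probability at least $7/8$.

If $z>2b_0$, then $\E\phi_t\le t/8$, so $\E\|\nabla f(\bar X_t)\|_F\ge\frac57\cdot2\epsilon$ for every $t$. Hence $z\le2b_0$, which gives $\beta a^q\le CK$.

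\emph{Heterogeneity.} Use exact gradients of $f^{(k)}=f+\zeta^{(k)}\langle J,X\rangle$. Give $\lfloor K/4\rfloor$ workers the value $\zeta^{(k)}=\delta/\sqrt n$. Give the others the common value $\zeta\le-\delta/(6\sqrt n)$ that makes the average zero.

For the latter workers, $Z_t^{(k)}=\zeta$ when $t<\tau$. Afterwards $Z_t^{(k)}=(1-(1-\beta)^j)\zeta$, where $j=t\bmod\tau$. Since $\tau\ge4$,
\begin{equation}\label{eq:late}
j\ge\lfloor\tau/4\rfloor\quad\Longrightarrow\quad j\ge\tau/7\ \text{ and }\ 1-(1-\beta)^j\ge\tfrac1{14}\min\{1,\beta\tau\}.
\end{equation}
If $\min\{1,\beta\tau\}\delta/(84\sqrt n)>b_0$, it follows that $\phi_t\le(\frac14+\frac34\cdot\frac14)t=7t/16$ for all $t$. This contradicts accuracy.\qed

\subsection{Proof of Lemma~\ref{lem:avg}}
Suppose $\eta\tau\ge\ell_0:=C_0\epsilon/(nL)$ for a large constant $C_0$. Choose $\ell\in[\ell_0,2\ell_0]$ such that $\eta\tau/\ell$ is an integer. Lemma~\ref{lem:det} gives $\eta\le\ell/4$.

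Let $U$ be smooth and nondecreasing, with $U=0$ on $[-\ell/4,\ell/4]$, $U(s+\ell)=U(s)+\ell$, $|U'|\le C$ and $|U''|\le C/\ell$. Take $d=2$ and unit vectors $v_1,\dots,v_K$ that sum to zero. Define
\[
F=2\epsilon\Big[U\big(x-\sqrt{\|w\|^2+\ell^2/16}\big)-y\Big]-\kappa x,\qquad f^{(k)}=\Phi\circ F-\kappa\langle v_k,w\rangle .
\]
The function $F$ is $C\epsilon$-Lipschitz and $C\epsilon/(n\ell)$-smooth, so this problem is in $\mathcal P$.

The $y$- and $x$-momenta start negative and receive only nonpositive gradients. Thus $y=x=\eta t$. We claim that $U'=0$ at every query point. As long as this holds, worker $k$ moves $w$ along $v_k$, and both $w$ and its momentum average to zero at each communication. After $j\ge1$ steps of a round, $\|w\|=\eta j$ in the first round and $\|w\|=\eta(j-1)$ in later rounds. The argument of $U$ therefore lies in $\ell\mathbb Z+[-\ell/4,\eta]$, which proves the claim by induction.

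It follows that $\bar X_t=[\eta t,\eta t,0]$. At this point $F\ge-4\epsilon\ell-\kappa\eta T\ge-\Delta/2$, so $\partial_yf=-2\epsilon$. This contradicts accuracy.\qed

\subsection{Proof of Lemma~\ref{lem:ratchet}}
Put $b=20\epsilon/n_0$. By Lemma~\ref{lem:det} if $\tau=1$, and by Lemma~\ref{lem:avg} otherwise, there is a multiple $h$ of $\tau$ with
\[
\ell:=\eta h\in\Big[\frac{C_1\epsilon}{nL},\frac{2C_1\epsilon}{nL}\Big],
\]
where $C_1$ is a large constant. It suffices to prove $h\ge c_1A$ for a small constant $c_1$. We assume $h<c_1A$ and build a problem on which the algorithm fails.

\paragraph{Step 1: Temporary bias for every $\beta$.}
Start scalar momenta $Z_0^{(k)}=0$ at a communication time, and feed them the noise \eqref{eq:noise}. Let $K\phi$ count the pairs $(i,k)$ with $0\le i<100h$ and
\[
Z_i^{(k)}+b\,(1-(1-\beta)^{h+i})\ge0 .
\]
We show that $\rho$ can be chosen so that
\begin{equation}\label{eq:phi}
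\E\phi\le100h/3 .
\end{equation}

If $A=a^q/K$, take $\rho=1/(800Kh)$. Then $z>2b$ for small $c_1$. With probability at least $7/8$ all coins vanish, and then $Z_i^{(k)}=-z(1-(1-\beta)^i)$. In that event no $i\ge h$ is counted, because $1-(1-\beta)^{2i}\le2(1-(1-\beta)^i)$. This gives \eqref{eq:phi}.

Otherwise $A=a\tau^{1/p}>a^q/K$, which implies $A\le K^{p-1}\tau\le K\tau$. Take $\rho=1/(24\tau)$ and put $\gamma=\min\{1,\beta\tau\}$. Consider an $i$ with $j=i\bmod\tau\ge\lfloor\tau/4\rfloor$. With probability at least $23/24$, all coins of worker $k$ in the current round vanish. Then \eqref{eq:late} gives
\[
Z_i^{(k)}\le(1-\beta)^j\bar Z_{i-j}-z\gamma/14 .
\]
Since $h<c_1a\tau^{1/p}$, we have $b(1-(1-\beta)^{h+i})\le101b\gamma h/\tau\le z\gamma/28$. Moreover, $\E\zeta^2\le z^2/\rho$ and $\beta(1-\beta)^j\le7\gamma/\tau$, so
\[
\E\big[((1-\beta)^j\bar Z_{i-j})^2\big]\le\Big(\frac{7\gamma}\tau\Big)^2\frac{100hz^2}{\rho K}\le Cc_1z^2\gamma^2 .
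\]
For small $c_1$, Chebyshev's inequality bounds the probability of $(1-\beta)^j\bar Z_{i-j}\ge z\gamma/28$ by $1/24$. The expected fraction of counted pairs is at most $\frac14+\frac1{24}+\frac1{24}$, which proves \eqref{eq:phi}.

\paragraph{Step 2: Prescribing the run.}
We specify every possible run up to time $T$. Stochastic gradients and function values have the form
\[
[-2\epsilon,\ u+\zeta,\ \kappa v],\qquad F=-2\epsilon y+n_0V .
\]
Thus $y=\eta t$. Initially $V=0$. In each step, $V$ changes by the value of $u$ at the departure point times the change in $x$.

The runs are divided into \emph{episodes}, which form a finite tree. Each episode has its own vectors $e,e'\in\R^d$, and all these vectors are orthonormal. At the first point of an episode the workers agree, and we choose $v$ so that the $w$-momentum becomes $-\kappa e$. Afterwards $v=-e$ and $\zeta=0$ unless stated otherwise. So $w$ advances by $\eta e$ in every step. An episode has five phases. The root episode starts in phase 3.
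\begin{enumerate}
\item \emph{Separate.} Keep $u=b$ for $h$ steps, then decrease it linearly to $0$ in $h$ steps. Let $\mu$ be the resulting $x$-momentum.
\item \emph{Brake.} For $i=1,\dots,\lceil s\rceil$, use
\[
u_i=-\sign(\mu)\,b\,\min\{1,\,i/h,\,(s-i)/h\}_+ ,
\]
where $s\ge0$ is the least solution of $\beta\sum_i(1-\beta)^{-i}|u_i|=|\mu|$. A solution exists because the left side is continuous in $s$, starts at zero, and is unbounded. The $x$-momentum keeps the sign of $\mu$ until it becomes exactly zero. All but at most $2h+2$ of these steps therefore increase $V$ by $\eta b$.
\item \emph{Prepare.} Keep $u=0$ until the time is a multiple of $\tau$. Then increase $u$ linearly to $b$ in $h$ steps.
\item \emph{Climb.} For the next $100h$ samples, use $u=b$, the noise $\zeta$ from Step 1, and $v=-(1+\xi)e$ with the same coin $\xi$. At the last sample, also subtract $e'$ from $v$. The workers may now differ in $x$, but they still share $y$ and $w$. In this phase $V$ is affine in $x$ with slope $b$, and we use the same data at averaged points.
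\item \emph{Read.} The climb ends with a communication. The common $w$-momentum is $-\kappa((1+\Pi)e+\beta e')$, where $\Pi\ge0$ is the averaged momentum of the coins. Take one step. The resulting point begins a child episode. Outcomes that give the same point share one child.
\end{enumerate}

The displacement along $e'$ in phase 5 determines $\Pi$, and the $x$-momentum is a known affine function of $\Pi$. Thus the first point of a child determines the whole state of the algorithm. Within an episode, the $e$-coordinate determines the time. Points of different episodes are distinct: first points of siblings differ by definition, and all other pairs differ in some coordinate $e$ or $e'$.

Hence the value $F$ and the law of the stochastic gradient are functions of the point alone. We prescribe the mean of that law as the gradient. The set of possible query points and averaged points is finite and does not depend on $\kappa$. The noise has $L^p$-norm at most $\sigma/2+\kappa\sqrt n\le\sigma$.

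\paragraph{Step 3: Smoothness.}
Consider two points, with data $(x,w,u,V)$ and $(x',w',u',V')$. View each episode as a path with one vertex per time step, and identify its last vertex with the first vertex of each child. Suppose that the tree path between the two points uses $r_1,\dots,r_J$ edges from distinct episodes, and let $r=\sum_ir_i$. All but at most two of the $r_i$ are at least $h$. By orthogonality,
\begin{equation}\label{eq:sep}
\|w-w'\|^2\ge\eta^2\sum_ir_i^2\ge\eta^2r\min\{r,h\}/8 .
\end{equation}
We claim that
\begin{equation}\label{eq:jet}
|V'-V-u(x'-x)|\le\frac{Cb}\ell\|w-w'\|^2,\qquad |u-u'|\le\frac{Cb}\ell\|w-w'\| .
\end{equation}

Suppose first that $r\ge h$. The path involves at most $r/h+3$ episodes, including the common ancestor. Within each, $x$ changes by at most $\eta r_i+C\ell$, and $V$ by at most $b$ times this amount. The term $C\ell$ covers the climb and the reading step. The left sides of \eqref{eq:jet} are thus at most $Cb\eta r$ and $2b$, and \eqref{eq:sep} applies.

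If $r<h$, there are two cases.
\begin{itemize}
\item Both points lie in one climb or in the first $h$ steps of its children. There $u=b$ and $V$ is affine in $x$, so both left sides vanish.
\item Both lie in one episode, and the earlier point precedes the climb. The slope changes by at most $b/h$ per step, so the left sides are at most $b\eta r^2/h$ and $br/h$. Again \eqref{eq:sep} applies.
\end{itemize}
This proves \eqref{eq:jet}. Since $b/\ell\le80L/C_1$, condition \eqref{eq:whit} follows for large $C_1$.

Apply Lemma~\ref{lem:interp} to the set $S$ of points with $F\ge-\Delta/2$. Give every worker the resulting $f$, with the prescribed noise on $S$ and exact gradients elsewhere. This problem is in $\mathcal P$, and FedMuon follows the prescribed run as long as it stays in $S$.

\paragraph{Step 4: The run stays in $S$.}
Measure $F$ in units of $n_0b\eta=20\epsilon\eta$. The $y$-coordinate loses $1/10$ of a unit per step.

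The $x$-momentum is zero before the ramp in phase 3. At step $i$ of a climb it is therefore at most $Z_i^{(k)}+b(1-(1-\beta)^{h+i})$. So the $x$-coordinate gains at least $100h-2\phi$ units during the climb. Outside the climb, at most $10h$ steps of an episode fail to gain a full unit through $x$, and each of them loses at most one unit through $x$. The net gain of an episode is at least
\[
100h-2\phi-10h-11h=79h-2\phi .
\]
These lower bounds are independent across episodes and lie in $[-121h,79h]$. By \eqref{eq:phi}, their mean is at least $12h$.

By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, their partial sums ever fall below $-D$ with probability at most $e^{-cD/h}$. Take $D=\Delta/(80\epsilon\eta)$. Then $D/h\ge cnN$, so this probability is at most $1/4$.

Within an episode, $F$ is at every point at least its starting value minus $C\epsilon\ell$, and $C\epsilon\ell\le\Delta/4$. With probability at least $3/4$, the run therefore stays in $S$, where the gradient norm is at least $2\epsilon$. This contradicts accuracy.\qed

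\subsection{Proof of Theorem~\ref{thm:main} and the Corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, let $H$ be the least multiple of $\tau$ that is at least the bracket in the theorem. Take
\[
\eta=\frac{\epsilon}{nLH},\qquad\beta=\frac1{\sqrt nH},\qquad T=\lceil nNH\rceil .
\]
Every term in \eqref{eq:upper} is $O(\epsilon)$, where the last term uses the condition on $\epsilon$. Rescaling $\epsilon$ by a constant gives the claim. In the spectral setting, use the corresponding bracket and $\beta=1/(2H)$.

For the lower bound, combine $\eta T\ge\Delta/(4\epsilon)$ with the upper bounds on $\eta$ in Lemmas~\ref{lem:det}, \ref{lem:avg} and \ref{lem:ratchet}. This gives $T\ge cnN(\tau+A)$, which proves (ii) and all terms of (i) except the heterogeneity term.

If $\sqrt n\delta\le C\epsilon$, that term is dominated by the term $\tau$. Otherwise Lemma~\ref{lem:bias} forces $\beta\tau\le C\epsilon/(\sqrt n\delta)$, and $\beta T\ge c\sqrt nN$ gives $T\ge cnN\delta\tau/\epsilon$.

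The spectral class contains $\mathcal P$ and its criterion is stronger, so the same lemmas apply. The inequality $\beta T\ge cnN$ supplies the extra factor $\sqrt n$.
\end{proof}

\begin{proof}[Proof of the corollaries]
Since $(q-1)p=q$, the bracket in Theorem~\ref{thm:main}(i) is $O(a^q/K)$ exactly when $\tau=O(\tau_{\max})$. Dividing $T^\star$ by $\tau$ gives Corollary~\ref{cor:rounds}.

For Corollary~\ref{cor:free}, Lemma~\ref{lem:det} with $p=2$ forces $\beta\ge c\sqrt{K/T}$ for large $KT$. For any $p$, Lemma~\ref{lem:bias} then bounds the error below by $c(\beta/K)^{1/q}\ge c(KT)^{-1/(2q)}$.

For Corollary~\ref{cor:nosync}, Lemma~\ref{lem:det} is unchanged, because its workers coincide. In the noise instance of Lemma~\ref{lem:bias}, each momentum now depends only on the coins of its own worker. The same proof with $\rho=\beta/80$ gives $\beta a^q\le C$. Hence $T\ge c\sqrt nN/\beta\ge c\sqrt nNa^q$.
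\end{proof}

\end{document}
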